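# Near-Optimal Pool Testing under Storage Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming pool-testing algorithm must store every sample whose status is still open. We ask how many tests are needed when the rack holds only $m$ samples. Tests are noiseless, individuals are positive independently with a known probability $x\le 1/2$, and every status must be found exactly.

For a large population, we determine the optimal expected number of tests per individual up to $O(x)$, uniformly in $m$ and $x$. When $m\le x^{-\beta}$ for a fixed $\beta<1$, it equals $1/m+x\log_2\log_2(m+2)+O_\beta(x)$. Repeated halving pays $\log_2 m$ tests per positive individual where the optimum pays about $\log_2\log_2 m$. The double logarithm is due to storage alone: it disappears if pools remain limited to $m$ samples but the rack is doubled. For each fixed $m\ge2$, we also find the exact first-order term of the optimal cost as $x\to0$.

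**Keywords:** Pool Testing, Streaming Algorithms, Bounded Storage, Information Theory, Optimality

## 1 Introduction

Brier, Dervishi, Géraud-Stewart, Naccache and Yifrach-Stav [1] view pool testing as a stream. Their algorithms *introduce* new individuals in the middle of a search, and *re-pool* those about whom nothing has been learnt. For example, their algorithm $\mathcal A_5$ starts with five samples. If a follow-up test clears two of them, it draws two new ones. It never needs more than five slots.

This suggests treating the number of slots as a resource. *What is the best algorithm for a rack of $m$ slots?* A suspect left out of a test takes up a slot that a new individual could have used. The algorithm must therefore balance learning quickly against keeping its pools full. We solve this problem up to a constant number of tests per positive individual.

### 1.1 Storage and Shannon Entropy

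Let $\varphi_{k,m}(x)$ be the optimal expected number of tests per individual with pools of at most $k$ samples and a rack of $m\ge k$ slots. The model is defined in Section 2. Put $\varphi_m=\varphi_{m,m}$.

Let $H$ be the binary entropy in bits. Two obstacles are immediate. The tests must supply $H(x)$ bits per individual, and a negative test clears at most $k$ individuals. They combine into the bound
$$B_k(x)=\frac{H(x)}{H(u_*)},\qquad\text{where } u_*\in(0,\tfrac12]\text{ solves }\ \frac{H(u_*)}{1-u_*}=\min\Big\{2,\ \frac{kH(x)}{1-x}\Big\}.$$
Our main result identifies what this bound misses. Write $\operatorname{LL}(y)=\log_2\log_2(y+2)$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Theorem 1.** *For all $m\ge1$ and $0<x\le1/2$,*
$$\varphi_m(x)=B_m(x)+x\operatorname{LL}\Big(\min\Big\{m,\frac1{mH(x)}\Big\}\Big)+O(x).$$

The upper bound is the case $k=m$ of a statement that allows spare slots.

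**Theorem 2.** *For all $1\le k\le m$ and $0<x\le1/2$,*
$$B_k(x)\le\varphi_{k,m}(x)\le B_k(x)+x\operatorname{LL}\Big(\min\Big\{\frac{k}{m-k+1},\frac1{kH(x)}\Big\}\Big)+O(x).$$
*In particular, $\varphi_{k,m}(x)=B_k(x)+O(x)$ whenever $m\ge2k$.*

The double logarithm has a simple explanation. Suppose the suspects occupy a fraction $\sigma$ of the rack. Each test then wastes about $\sigma$ of its capacity, so we can afford about $1/\sigma$ tests to scan them in small groups. The group that tests positive occupies a fraction about $\sigma^2$. Each positive test thus squares $\sigma$.

We do not make the constants in these theorems explicit. For a fixed rack and a rare condition, however, we obtain an exact answer. Set $V(1)=0$ and, for $2\le s\le m$,
$$V(s)=\min_{1\le j<s}\Big\{\frac js\big(1+V(j)\big)+\frac{s-j}s\Big(\frac{s-j}m+V(s-j)\Big)+\frac{\mathbf 1\{j=1,\ s<m\}}{sm}\Big\}.\tag{1}$$

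**Theorem 3.** *For fixed $m\ge2$ and $x\to0$, we have $\varphi_m(x)=1/m+\kappa_mx+O_m(x^2)$, where $\kappa_m=1-1/m+V(m)$.*

### 1.2 Context and Related Work

**Unconstrained pools.** Pool testing is due to Dorfman [2]. The entropy bound and re-pooling go back to Sobel and Groll [3]. Repeated halving, in the style of Hwang [4], is analysed at fixed prevalence by Aldridge [5], and optimal nested procedures by Zaman and Pippenger [6]. The algorithms $\mathcal A_2,\mathcal A_4,\mathcal A_8,\dots$ of [1] are halving algorithms. Overlapping tests that improve on halving appear in Allemann's work [7]. We take from [1] the idea of mixing suspects with new individuals in a stream.

**Bounded pools.** Pool-size limits were studied by Gandikota et al. [8]. For $N$ individuals of whom $K$ are positive, Tan and Scarlett [9] give an adaptive algorithm with $N/k+K\log_2k+O(K)$ tests. Gebhard et al. [10] obtain a bound of the same form. Their converses concern the leading term $N/k$. In our model, with independent statuses and expected cost, Theorem 2 determines the optimum for pools of size at most $k$ up to $O(1)$ tests per positive. For $k\le x^{-\beta}$ with $\beta<1$, it replaces the factor $\log_2k$ by $O_\beta(1)$. Cariolaro, Shen and Zhang [11] pad pools to a fixed size with known negatives, which does not advance the queue.

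**Other resources.** De Bonis [12] and Damaschke [13] economise on positive tests by using unbalanced searches, as we do. The bound $B_k$ is a routine use of Shannon's coding bound for letters of unequal cost [14]. Assadi and Wang [15] study the analogous storage restriction for finding the most biased coin in a stream. We know of no earlier analysis of pool testing with a bounded rack.

## 2 Preliminaries

### 2.1 The Rack

There are $n$ individuals, each positive independently with probability $x$. Put $q=1-x$. A test reports whether its pool contains a positive. Tests are chosen one at a time, and the algorithm stops when the outcomes determine every status.

An individual is *open* if it has been tested and its status is not yet determined. An algorithm *uses $m$ slots* if, at every test, the union of the pool and the open individuals has at most $m$ members. The minimum expected number of tests is subadditive in $n$. We define $\varphi_{k,m}(x)$ as the limit of this minimum divided by $n$.

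An individual is *fresh* if, given the history, it is positive with probability $x$ independently of all others. Untested and re-pooled individuals are fresh.

*Remark.* In [1], a re-pooled individual returns to the queue. This gives no extra power. Such an individual is interchangeable with an untested one, so it can stay on the rack and serve as the next one introduced. Our algorithms always use re-pooled individuals first.

### 2.2 The Cost of a Test

Let $h=H\ln2$ be the entropy in nats, and let $g(u)=h(u)/(1-u)$. The function $g$ is increasing, since $g'(u)=\ln(1/u)/(1-u)^2$. For $0<u\le1/2$, put $a=\ln(1/u)$, $b=\ln(1/(1-u))$ and
$$B_k(x;u)=\frac{h(x)}a+\Big(1-\frac ba\Big)\frac qk .$$
We write $\mathrm{KL}(\pi\|u)=\pi a+(1-\pi)b-h(\pi)\ge0$ for the binary relative entropy.

For lower bounds, we may assume that the algorithm is deterministic, that no pool contains a determined individual, and that no outcome is known in advance. Its decision tree is then finite. Let $T$ be the number of tests and $S_t$ the $t$-th pool. Let $\pi_t$ be the conditional probability that $S_t$ tests positive, and let $\omega_t=1-|S_t|/k$.

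**Lemma 1.** *We have $B_k(x;u)\le B_k(x)$, with equality at $u=u_*$. For an algorithm as above,*
$$\mathbb ET=nB_k(x;u)+\mathbb E\sum_tc_t,\qquad c_t=\frac{\mathrm{KL}(\pi_t\|u)}a+\Big(1-\frac ba\Big)(1-\pi_t)\,\omega_t\ge0.\tag{2}$$
*In particular, $\varphi_{k,m}(x)\ge B_k(x)$.*

*Proof.* Write $B=B_k(x)$. By definition, $h(x)=Bh(u_*)$ and $q/k\le B(1-u_*)$, with equality if $u_*<1/2$. Substituting gives $B_k(x;u)\le B\,(1-\mathrm{KL}(u_*\|u)/a)$. At $u=u_*$ this is an equality, because $b=a$ when $u_*=1/2$.

The outcomes determine the statuses, so the chain rule gives $\mathbb E\sum h(\pi_t)=nh(x)$. Each negative individual lies in exactly one negative pool, so $\mathbb E\sum(1-\pi_t)|S_t|=nq$. Expanding $c_t$ now gives (2). ∎

### 2.3 Cycles

Our algorithms run on an infinite queue in independent, identically distributed *cycles*. Each cycle classifies at least one individual and leaves all unclassified individuals fresh.

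**Lemma 2.** *Suppose that a cycle performs $T$ tests and classifies $M$ individuals, with $\mathbb ET<\infty$. Then $\varphi_{k,m}(x)\le\mathbb ET/\mathbb EM$, and a cycle classifies $x\,\mathbb EM$ positives on average.*

*Proof.* After each cycle, the classified individuals form an initial segment of the queue, with at most $m$ exceptions. The second claim follows from the law of large numbers.

For the first claim, run the algorithm until it asks for individual $n+1$. Then test the at most $m$ remaining individuals separately. By Wald's identity and the elementary renewal theorem, this uses at most $n\,\mathbb ET/\mathbb EM+o(n)$ tests on average. ∎

## 3 Algorithms for a Bounded Rack

This section proves the upper bound of Theorem 2. Fix an absolute constant $D\ge1$, to be chosen in Lemma 3. We may assume that $x$ is smaller than any given absolute constant, since otherwise individual testing costs $O(x)$.

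Let $k_1=\lceil g(1/2)/g(x)\rceil$. If $k>k_1$, replace both $k$ and $m$ by $k_1$. This is harmless, because $B_{k_1}(x)=B_k(x)=H(x)$ and $k_1H(x)\ge1$. So assume $k\le k_1$, and put
$$\theta=kx,\qquad d=m-k+1.$$
For small $x$, we have $k_1\le x^{-1}\big(2\ln2/\ln(1/x)+x\big)$ and $\ln k_1+D\le\ln(1/x)-1$. Hence $\theta$ is as small as we wish, and
$$\theta(\ln k+D)\le2\ln2=g(1/2).\tag{3}$$
Define $w\in(0,1/2]$ by $g(w)=\theta(\ln k+D)$. In this section, $a$ and $b$ correspond to $u=w$. Finally, put
$$v=\max\{w,\theta^{1/3}\},\qquad \ell=1+\Big\lceil\frac{\ln(1/\theta)}a\Big\rceil,\qquad L=\operatorname{LL}\big(\min\{k/d,1/v\}\big),\qquad\theta'=q^{-k}-1.$$
Note that $\theta\le\theta'=\theta(1+O(\theta))$.

### 3.1 Basic Algorithm

The basic algorithm finds the first positive in a list of at most $k$ individuals known to contain one. While the list has size $s\ge2$, it performs a *step*, in which it tests the first $j(s)=\lceil r(s)s\rceil$ entries. If the outcome is positive, it keeps these entries and re-pools the others. Otherwise it clears them and keeps the others.

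Call $s$ *small* if $s\le\theta^2k$, and *large* otherwise. For $i\ge0$, let
$$\sigma_i=2^{-(2^i+i-1)},\qquad\lambda_i=\frac{\sigma_{i+1}}{2\sigma_i}=2^{-2^i-2}.$$
The proportion tested is
$$r(s)=\begin{cases}w&\text{if $s$ is small},\\ v&\text{if $s$ is large and }s\le d,\\ \max\{v,\lambda_i\}&\text{if $s$ is large, }s>d\text{ and }\sigma_{i+1}<s/k\le\sigma_i.\end{cases}$$
We group the steps into *rounds*. A round ends at its first negative step, at its $\ell$-th positive step, or at the end of the search, whichever comes first.

**Lemma 3.** *Apply the basic algorithm to at most $k$ independent individuals of risk $x$, conditioned on containing a positive. If $D$ is a large enough absolute constant, then:*

1. *At most $t_0=O(\theta^{-1/3}\ln(1/\theta))$ steps occur at large sizes.*
2. *The sum of $s$ over steps with $s$ large and $s>d$ is $O(k)$. So is the sum of $j(s)$ over positive steps.*
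3. *The expected number of positive steps is at most $\frac{w}{h(w)}\ln k+L+O(1)$.*
4. *The expected number of rounds is at most $(1-\theta/2)/\theta'$.*

*Proof.* The implicit constants in this proof do not depend on $D$.

*Deterministic bounds.* We have $w\le r(s)\le1/2$ and $j(s)\le2s/3$. Every step therefore multiplies $s$ by at most $1-r(s)/2$. Since $r\ge v$ at large sizes, this proves (1). It also shows that there are at most $1+2\ln k/w$ steps in all, and that
$$\sum_{\text{steps with }s>1/w}\frac1s\le2.\tag{4}$$

Among the steps with $s$ large and $s>d$, those with $r=\lambda_i>v$ contribute at most $2\sigma_ik/\lambda_i=2^{4-i}k$ to the first sum in (2). Those with $r=v$ have $s\le8vk$, and contribute at most $16k$. The second sum is at most $2k$, because $j(s)\le2s/3$. This proves (2).

A positive step either ends the search or leaves fewer than $2r(s)s$ entries. Hence, for each $i$, at most one positive step has $r=\lambda_i>v$. Such a step requires $\lambda_i>v$ and $\sigma_ik>d$, which holds for at most $L+O(1)$ indices $i$. If $v\ne w$, then $2v\le\theta^{1/4}$, so at most eight positive steps have $r=v$. In total,
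$$\text{at most }L+O(1)\text{ positive steps have }r\ne w.\tag{5}$$

*A uniform position.* Suppose for now that the position of the first positive is uniform. A step is then positive with probability $\pi=j(s)/s\ge w$, and $\mathbb E\sum h(\pi)\le\ln k$. Since $1-\pi=h(\pi)/g(\pi)\le h(\pi)/g(w)$, there are at most $\ln k/g(w)$ negative steps on average.

When $r=w$, we have $\pi\le w+1/s$ and $h(\pi)\ge(1-1/s)h(w)$. The latter is clear if $\pi\le1/2$, and otherwise follows from $|h'|\le\ln2$ on $[1/2,2/3]$. Thus $\pi\le wh(\pi)/h(w)+2/s$. We sum this over steps with $r=w$ and $s>1/w$, using (4). A positive step with $r=w$ and $s\le1/w$ ends the search. Together with (5), this gives the bound in (3) for a uniform position.

Next consider rounds without a negative step. At most $L+O(1)$ of them end the search or contain a step with $r\ne w$. Any other such round starts at a size $s>1/w$ and consists of $\ell$ positive steps with $r=w$. It leaves at most $w^\ell s+2$ entries, so it has conditional probability at most $w^\ell+2/s$. By (4), the expected number of these rounds is at most
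$$w^\ell(1+2\ln k/w)+4\le\theta(1+2\ln k)+4=O(1).$$
The expected total number of rounds is therefore at most $\ln k/g(w)+L+O(1)$.

*The true position.* In a list of size $s$, the first positive is at position $j$ with probability $xq^{j-1}/(1-q^s)\le q^{-k}/s$. Our expectations thus increase by a factor of at most $1+O(\theta)$. As $\theta\ln k$ and $\theta L$ are bounded, claim (3) follows.

Finally, $g(w)(L+1)=O(1)$, because $g(w)=O(\sqrt w)$ and $L\le\operatorname{LL}(1/w)$. So $\theta'$ times the expected number of rounds is at most
$$(1+O(\theta))\,\frac{\theta(\ln k+O(1))}{g(w)}\le\frac{\ln k+c}{\ln k+D}$$
for an absolute constant $c\ge0$. Take $D=c+1$. The right side is then $1-1/(\ln k+D)$, which is at most $1-\theta/2$ by inequality (3). ∎

### 3.2 Compound Algorithm

We now fill the pools of the basic algorithm with fresh individuals. These may themselves be positive, so the procedure is recursive. Let $Z$ denote the total size of the lists whose searches are suspended.

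**Procedure $\mathrm{Search}(C)$.** The list $C$ is known to contain a positive. While $|C|\ge2$, make the following *attempt*.

1. Take a set $F$ of $\min\{k-j(|C|),\ m-|C|-Z\}$ fresh individuals.
2. Run one round of the basic algorithm on $C$, adding $F$ to every pool and postponing all updates. If every outcome is positive, test $F$ alone. An empty $F$ counts as a negative test.
3. If the last test is negative, the attempt *succeeds*. The set $F$ is negative, so the outcomes are those of the basic algorithm. Clear $F$ and update $C$ accordingly.
4. Otherwise the attempt *fails*. The set $F$ contains a positive, and nothing has been learnt about $C$. Run whole rounds on $C$ without $F$ until $C$ is small or a singleton. Then suspend $C$, call $\mathrm{Search}(F)$, and resume.

As soon as $C$ is a singleton, its member is declared positive and leaves the rack.

A cycle tests $k$ fresh individuals, and calls $\mathrm{Search}$ on them if the outcome is positive.

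The choice of $|F|$ respects both the pool limit and the rack limit. An attempt fails exactly when $F$ contains a positive. By induction, between attempts the lists and the fresh individuals are conditionally independent, and each list is conditioned only on containing a positive. Each call therefore carries out one run of the basic algorithm, to which Lemma 3 applies, and identifies exactly one positive.

### 3.3 Complexity Analysis

**Calls.** Let $z_i$ be the expected number of calls at recursion depth $i\ge0$ in a cycle, and let $K=\sum z_i$. Given the past, an attempt fails with probability at most $\theta'$ times its probability of success. A call has no more successful attempts than rounds. Lemma 3(4) gives $z_{i+1}\le(1-\theta/2)z_i$, whence
$$K<\infty,\qquad\sum_i(i+1)z_i=\sum_i\sum_{i'\ge i}z_{i'}\le\frac{2K}\theta.\tag{6}$$

**Positive tests.** Each call is created by at most $\ell+1$ positive tests. All other positive tests are positive steps of the basic algorithm. Their expected total is thus at most
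$$K\Big(\ell+\frac w{h(w)}\ln k+L+O(1)\Big).$$

**Negative tests.** Their number is $1/k$ times the number of individuals cleared, plus the total *waste* $\sum(1-|S|/k)$ over negative pools $S$. We show that the expected waste is $O(K)$. The first test of a cycle has none.

A successful attempt contains exactly one negative test. Let $s=|C|$ at its start, so that $k-|F|=\max\{j(s),\,s+Z-d+1\}$. The waste of this test is at most
$$\frac1k\Big(Z+s\,\mathbf 1\{s>d\}+j(s)\,\mathbf 1\{\text{the first step is positive}\}\Big).$$
By Lemma 3(2), the last term and the large values of $s$ contribute $O(1)$ per call. Suspended lists are small. At depth $i$, the term $Z$ and the small values of $s$ therefore contribute at most $(i+1)\theta^2$ per round. A call has at most $1/\theta$ rounds on average, so by (6) this contribution totals at most $2K$.

It remains to count the rounds run without $F$ in item 4. These contain at most $t_0$ negative tests per call. They occur only if an attempt fails while $C$ is large, which has probability at most $\theta't_0$. Their expected waste per call is at most $\theta't_0^2=O(1)$.

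**Total.** By Lemma 2,
$$\varphi_{k,m}(x)\le\frac qk+x\Big(\frac{\ln(1/\theta)}a+\frac w{h(w)}\ln k\Big)+xL+O(x).$$
The identity $h(w)=wa+(1-w)b$ and the definition of $w$ give
$$\frac w{h(w)}\ln k\le\Big(\frac1a-\frac b{a\,g(w)}\Big)(\ln k+D)=\frac{\ln k+D}a-\frac b{a\theta}.$$
Since $x\ln(k/\theta)=x\ln(1/x)\le h(x)$, we obtain
$$\varphi_{k,m}(x)\le B_k(x;w)+xL+O(x)\le B_k(x)+xL+O(x).$$
Finally,
$$kh(x)\le\theta\ln(e/x)\le g(w)+\theta\ln(e/\theta)=O(\sqrt v).$$
Hence $1/v=O\big((kH(x))^{-2}\big)$, and $L\le\operatorname{LL}(\min\{k/d,1/(kH(x))\})+O(1)$. This proves Theorem 2. ∎

## 4 Optimality

We now prove the lower bound of Theorem 1. It holds for every $n$ and every algorithm with $m$ slots, however its pools overlap.

Apply Lemma 1 with $k=m$ and $u=u_*$, and put
$$X=\mathbb E\sum_tc_t,\qquad R=\min\Big\{m,\frac1{mH(x)}\Big\},\qquad\delta=R^{-1/2},\qquad\theta=mx\le\frac1R.$$
We must show that $X\ge nx(\operatorname{LL}(R)-O(1))$. As $X\ge0$, we may assume that $R$ exceeds any given absolute constant.

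We have $u\le g(u)\le mg(x)\le2/R$. Hence $a\ge\frac12\ln R$, $b/a\le1/2$ and $B_m(x)=q/(m(1-u))$. If $\pi_t>1/2$, then $c_t\ge\pi_t-h(\pi_t)/a\ge1/4$. If $\pi_t\le1/2$, the second term of $c_t$ is at least $\omega_t/4$. Consequently,
$$\mathbb E\sum_t\omega_t\le4X.\tag{7}$$

### 4.1 A Potential Function

For $0\le\sigma\le1$, let
$$\psi(\sigma)=\log_2\Big(4+\ln\frac1{\max\{\sigma,\delta\}}\Big),\qquad\psi_*=\psi(0)=\operatorname{LL}(R)+O(1).$$
We may assume that $\delta(\psi_*+1)\le1/8$. We may also assume that $X\le nx\psi_*$, since otherwise we are done. Splitting a set of relative size $\sigma$ in proportions $\alpha$ and $1-\alpha$ raises the average potential by
$$\Delta(\sigma,\alpha)=\alpha\psi(\alpha\sigma)+(1-\alpha)\psi((1-\alpha)\sigma)-\psi(\sigma).$$

**Lemma 4.** *The quantity $\Delta(\sigma,\alpha)$ is at most each of*
$$\tfrac14,\qquad(1-\alpha)(\psi_*+1),\qquad\alpha+\tfrac18(1-\alpha)\sigma.$$

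*Proof.* We may assume that $\sigma>\delta$ and $0<\alpha<1$, since otherwise $\Delta=0$. Put $A=4+\ln(1/\sigma)$ and $y=\ln(1/\alpha)$. Then
$$\psi(\alpha\sigma)-\psi(\sigma)\le\log_2(1+y/A)\le\frac y{A\ln2},$$
and likewise for $1-\alpha$. Hence $\Delta\le H(\alpha)/A\le1/4$. The second bound follows from $\alpha y\le1-\alpha$ and $0\le\psi\le\psi_*$.

For the third, use $\log_2(1+y/A)\le1+(y-A)/(2A\ln2)$ and $(1-\alpha)\ln\frac1{1-\alpha}\le\alpha$. These give
$$\Delta\le\alpha+\frac{e^{-y}(y-A+2)}{2A\ln2}.$$
The fraction is positive only if $y>2$, in which case $1-\alpha>1/2$. Its numerator is at most $e^{1-A}=e^{-3}\sigma$. ∎

### 4.2 Following One Positive at a Time

At any time, partition the individuals tested so far into *atoms*. Two individuals share an atom if they have been in exactly the same pools. An atom $C$ has relative size $\sigma_C=|C|/m\le1$. It is *big* if $\sigma_C>\delta$. Since $\delta m\ge1$, a big atom has at least two members.

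The outcomes depend on an atom only through whether it contains a positive. So if an atom with at least two members can contain a positive, all its members are open. In particular, every positive ends in a singleton atom.

Call an individual *tracked* if it is positive and, just after its first test, no other positive lies in a big atom. Atoms only shrink. Hence, at any time, at most one tracked individual lies in a big atom.

**Lemma 5.** *The expected number of untracked positives is $O(nx/\psi_*)$.*

*Proof.* A positive that is first tested at time $t$ can be untracked for two reasons. The first is that another individual first tested at time $t$ is positive. This accounts for at most $nx\theta$ positives on average.

The second is that a previously tested positive lies in a big atom after test $t$. If that atom lies in $S_t$, the test is positive. Otherwise its members occupy slots outside the pool, so $\omega_t\ge\delta$. Given the history, this second event is independent of the statuses of the new individuals, who include at most $\theta$ positives on average. It therefore accounts for at most $\theta(\mathbb EP+4X/\delta)$ positives, where $P$ is the number of positive tests and we used (7).

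There are at least $nq/m$ negative tests on average, so
$$\mathbb EP\le n(B_m(x)-q/m)+X\le2un/m+X.$$
The total is at most $nx\big(\theta+2u+\theta\psi_*(1+4/\delta)\big)=O(nx\psi_*R^{-1/2})$, which suffices. ∎

Let $\rho_{i,t}$ be the probability that $i$ is tracked, given the history before test $t$. Swapping the statuses of two members of an atom preserves the probability and the history, and exchanges their being tracked. So $\rho_{i,t}$ is constant on each atom.

For an atom $C$ before test $t$, put $e_C=\sum_{i\in C}\rho_{i,t}$ and $\alpha_C=|C\cap S_t|/|C|$. Summing over big atoms with $e_C>0$, we have
$$\sum e_C\le1,\qquad\sum e_C\alpha_C\le\pi_t,\qquad\sum(1-\alpha_C)\sigma_C\le\omega_t.\tag{8}$$
The first two inequalities hold because at most one tracked individual lies in a big atom. The third is the rack constraint.

Give each tracked individual the potential $\psi(\sigma_C)$ of its current atom. Its final potential is $\psi_*$. Test $t$ raises the total potential of previously tested individuals, in conditional expectation, by
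$$\Delta_t=\sum_{C\text{ big}}e_C\,\Delta(\sigma_C,\alpha_C).$$

We also need the initial potentials. If $\nu_tm$ individuals are first tested at time $t$, they form one atom. Since $\psi(\nu)\le2+\ln(1/\nu)$, the expected sum of initial potentials is at most
$$xm\,\mathbb E\sum_t\nu_t\psi(\nu_t)\le x(2n+m\,\mathbb ET)\le5nx.$$
Here we used $m\,\mathbb ET\le2n+n\theta\psi_*\le3n$. By Lemma 5,
$$\mathbb E\sum_t\Delta_t\ge nx(\psi_*-O(1)).\tag{9}$$

### 4.3 Paying for the Potential

Call a big atom *warm* if $e_C>\delta\sigma_C$, that is, if its members have $\rho_{i,t}>\delta/m$. Put
$$\varepsilon_t=\sum_{C\text{ warm}}e_C\alpha_C\le\pi_t,\qquad\gamma_t=\min\Big\{1,\frac{3\ln(1/\pi_t)}a\Big\}.$$

**Lemma 6.** *For every test, $\Delta_t\le c_t+\varepsilon_t\gamma_t$.*

*Proof.* If $\pi_t>1/2$, then Lemma 4 and (8) give $\Delta_t\le1/4\le c_t$.

Suppose that $\pi_t\le1/2$. Apply the third bound of Lemma 4 to warm atoms, and the second to the other big atoms. With (8) and $\delta(\psi_*+1)\le1/8$, this gives $\Delta_t\le\varepsilon_t+\omega_t/8$. The second term of $c_t$ covers $\omega_t/8$.

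For the first term of $c_t$, we have
$$\mathrm{KL}(\pi_t\|u)\ge\pi_t\big(a-\ln(e/\pi_t)\big)\ge\pi_t\big(a-3\ln(1/\pi_t)\big).$$
As relative entropy is also nonnegative, $\mathrm{KL}(\pi_t\|u)/a\ge\pi_t(1-\gamma_t)\ge\varepsilon_t(1-\gamma_t)$. ∎

**Lemma 7.** *We have $\mathbb E\sum_t\varepsilon_t\gamma_t\le7nx$.*

*Proof.* Fix an individual $i$ that can be tracked. Let $Q$ be the law conditioned on this event, which has probability at most $x$. It suffices to show that the sum of $\gamma_t$, over tests that contain $i$ while its atom is warm, has $Q$-expectation at most $7$.

By Bayes' rule, the conditional $Q$-expectation of $\ln(\rho_{i,t+1}/\rho_{i,t})$ is the relative entropy of the next outcome's law under $Q$ with respect to its original law. It is always nonnegative. It equals $\ln(1/\pi_t)$ when $i\in S_t$, since the outcome is then surely positive under $Q$.

Let $\tau$ be the first test before which the atom of $i$ is warm. If there is none, the sum is empty. Otherwise let $\tau'\ge\tau$ be the last test before which this atom is big. The pool $S_t$ determines how atoms split, so the event $\tau'=t$ is known before test $t$ is performed. Both times are therefore bounded stopping times.

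We have $\rho_{i,\tau}>\delta/m$, and $\rho_{i,\tau'}<1/(\delta m)$ by (8). Optional stopping yields
$$\mathbb E_Q\sum_{\tau\le t<\tau',\ i\in S_t}\ln\frac1{\pi_t}\le\ln\delta^{-2}=\ln R\le2a.$$
These tests contribute at most $6$, and test $\tau'$ contributes at most $1$. ∎

Combining (9) with Lemmas 6 and 7 gives $X\ge nx(\psi_*-O(1))$. Together with Theorem 2, this proves Theorem 1. ∎

## 5 Choosing a Rack

### 5.1 Two Regimes

For comparison, the halving algorithm $\mathcal A_m$ of [1], with $m$ a power of two, has cost
$$f_m(x)=\frac x{1-q^m}+x\log_2m,\tag{10}$$
as follows from the doubling recursion given there.

**Corollary 1.** *Fix $0<\beta<1$. For $0<x\le1/2$ and $m\le x^{-\beta}$,*
$$\varphi_m(x)=\frac1m+x\operatorname{LL}(m)+O_\beta(x),\qquad\varphi_{m,2m}(x)=\frac1m+O_\beta(x).$$

*Proof.* We may assume that $x$ is small in terms of $\beta$. For $u=4mx/(1-\beta)$, we have $g(u)\ge u\ln(1/u)\ge mg(x)$. Hence $u_*\le u<1/2$, and $B_m(x)=q/(m(1-u_*))=1/m+O_\beta(x)$. Also $1/(mH(x))\ge m^{(1-\beta)/2}$. Now apply Theorems 1 and 2. ∎

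**Corollary 2.** *Let $x\to0$ with $mH(x)\to y\in(0,\infty)$. The optimal efficiency $H(x)/\varphi_m(x)$ tends to $1$ if $y\ge2$. If $y<2$, it tends to $H(u)$, where $u<1/2$ solves $H(u)/(1-u)=y$.*

*Proof.* In this regime, Theorem 1 gives $\varphi_m(x)=B_m(x)+O(x)$, and $x=o(H(x))$. ∎

*Remark.* By (10), halving has limiting efficiency $y/(1+y)$ in the same regime. As $x\to0$, the 99% target of [1] thus requires at least $(99-o(1))/H(x)$ slots with halving. An optimal algorithm reaches it with about $1.77/H(x)$ slots.

### 5.2 Exact Cost for a Fixed Rack

*Proof of Theorem 3.* Give a test *price* $1$ if it is positive, and price $1-|S|/m$ if its pool $S$ is negative. The number of tests equals $1/m$ times the number of individuals cleared, plus the total price $Y$. We must show that the optimal expected price per individual is $x(1+V(m))+O_m(x^2)$.

*Upper bound.* A cycle starts by testing $m$ fresh individuals. If the outcome is positive, they become the suspects. While there are $s\ge2$ suspects, proceed as follows.

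1. Fill the rack with fresh individuals, and choose $j$ attaining the minimum in (1).
2. Test everyone on the rack except the last $s-j$ suspects.
3. Retain the first $j$ as suspects if the outcome is positive, and the last $s-j$ otherwise.

If the last outcome was positive and its pool was a singleton, which happens only for $s=m$ and $j=1$, re-pool the others. If it was positive with a larger pool, test together everyone on the rack except the remaining suspect. Finally, test separately anyone who is still open and not re-pooled.

A cycle uses $O_m(1)$ tests and reaches at most the first $m+m^2$ individuals of the queue. These include two or more positives with probability $O_m(x^2)$. Suppose instead that they include exactly one, which lies in the first pool. Its position there is uniform, no separate tests are needed, and the expected price is $1+V(m)$ by (1).

The expected price of a cycle is thus $mx(1+V(m))+O_m(x^2)$. A cycle classifies at least $mq^m$ individuals on average, so Lemma 2 gives the upper bound.

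*Lower bound.* We may assume that $\mathbb EY\le nx(1+V(m))$. Call a test *opening* if its pool consists of $m$ untested individuals. A test of price zero is full and negative, so it empties the rack. Hence a test is opening unless it or its predecessor has nonzero price. Nonzero prices are at least $1/m$, so at most $2mY$ tests are not opening.

Every individual is tested, so there are at least $n/m-O_m(nx)$ opening tests on average. The expected number of those containing exactly one positive is at least $nx-O_m(nx^2)$.

For each such test, consider the period from that test until its positive member $i$ is determined. These periods are disjoint, because an opening test requires an empty rack. It suffices to show that a period has expected price at least $1+V(m)$. Its first test has price $1$.

Let $s$ be the size of the current atom of $i$, as in Section 4.2. Define $\Phi=V(s)$, except that $\Phi=1/m$ if $s=1$ and $i$ is open. Then $\Phi$ starts at $V(m)$ and ends at $0$. We check that the expected price of each later test in the period is at least the expected decrease of $\Phi$.

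If $s=1$ and $i$ is open, the next test has price at least $1/m$, whether or not it contains $i$.

If $s\ge2$, condition on the history and on the atom containing $i$. By symmetry, $i$ is uniform in this atom. Let the pool contain $j$ of its members. For $j\in\{0,s\}$, the value of $\Phi$ does not change. Otherwise, with probability $j/s$, the price is $1$ and the new size is $j$. With the remaining probability, the price is at least $(s-j)/m$ and the new size is $s-j$. This accounts for the first two terms in (1).

For the last term, let $j=1$ and $s<m$. There are two cases.

- If the pool is a singleton, a test that misses $i$ has price at least $(m-1)/m$. This adds $\frac{s-1}s\cdot\frac{m-s}m\ge\frac1{sm}$ to the expected price.
- If the pool is larger and contains $i$, then every positive pool so far has an uncleared member other than $i$. So $i$ remains open, which adds $\frac1{sm}$ to the expected value of $\Phi$.

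In both cases (1) gives the required inequality. ∎

The following table compares $\kappa_m$ with the slopes at $x=0$ of the algorithms of [1] that use exactly $m$ slots. Those algorithms were designed for particular ranges of $x$, and the comparison concerns only $x\to0$.

| Slots $m$ | 2 | 4 | 5 | 8 | 16 |
|---|---|---|---|---|---|
| Slope of $\mathcal A_m$ | $5/4$ | $19/8$ | $68/25$ | $55/16$ | $143/32$ |
| Optimal slope $\kappa_m$ | $5/4$ | $9/4$ | $63/25$ | $23/8$ | $213/64$ |

Letting $x\to0$ in Corollary 1 with $\beta=1/2$ shows that $\kappa_m=\log_2\log_2m+O(1)$.

## 6 Open Questions

- Theorem 2 is tight up to $O(x)$ when $m=k$ and when $m\ge2k$. What is the cost, to the same precision, when the number of spare slots is positive but much smaller than $k$?
- For a fixed rack, is $\varphi_m$ piecewise rational in $x$, as are the best costs among the algorithms of [1]? Is $\mathcal A_5$ optimal among five-slot algorithms on some interval?
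- Under noisy tests, suspects must stay on the rack longer. Does storage still cost a doubly logarithmic number of tests per positive?
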